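# The Cost of Setting Incentives: A Conditionally Optimal Algorithm and Lower Bounds for Maximizing Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

In a model of Ahmadi, Beyhaghi, Blum and Naggita, a designer posts at most $k$ target levels, and each of $n$ agents climbs to the nearest higher target if its capacity allows. Those authors maximize total improvement in $O(n^3)$ time and, for a fixed number of groups, compute the Pareto frontier in pseudo-polynomial time. We study how far these results can be improved.

We reduce the first running time to $O(nk\log^2 n)$, and to $O(n\log^2 n)$ when the number of targets is unlimited. Our main result is a construction in which agents with one common capacity encode a budgeted path problem in an arbitrary layered graph, with logarithmic overhead. It gives three lower bounds. For $k\le n^\beta$ with fixed $0<\beta\le1$, exact optimization requires $n^{1+\beta-o(1)}$ time under the directed cycle hypothesis, which matches our algorithm. The same bound holds unconditionally for dynamic programs built from sums and maxima. Finally, the Pareto frontier of two groups has $n^{\Theta(\log n)}$ extreme points in the worst case, when the number of targets and the magnitude of the skill levels are unrestricted.

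## 1 Introduction

Suppose a language school can afford to run $k$ certification exams. A student prepares for the easiest exam above their current level, and gives up if even that exam is too hard. The school wants to choose the exam levels so that its students learn as much as possible.

Ahmadi et al. [1] formalize this problem. Agent $i$ has skill level $p_i$ and capacity $\Delta_i$, and moves to the lowest target in $(p_i,p_i+\Delta_i]$ if there is one. The social welfare is the total distance moved. They maximize it by a dynamic program in $O(n^3)$ time, and extend the program to the Pareto frontier of several groups.

The problem is one-dimensional, so one might expect a nearly linear algorithm. The obstacle is that a new target can help some agents while cutting others short. Quite different placements can therefore be equally good.

**Example 1.** Let every capacity be $2$, and put $1,2,1,1,3$ agents at levels $0,1,2,3,4$. The target sets $\{2,4,6\}$ and $\{1,3,4,6\}$ both have welfare $13$, although their sizes differ.

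We refine this tie into a switch that acts on $W$ parallel tracks and uses only $O(W)$ agents. A sequence of switches can simulate any layered graph.

**Main Results.** The upper bounds below allow individualized capacities. The lower bounds hold even with a common capacity.

1. Welfare can be maximized in $O(nk\log^2n)$ time, and in $O(n\log^2 n)$ time with unlimited targets. (Section 3)
2. Finding a heaviest path with at most $h$ marked edges, in a layered graph with $m$ edges and depth $D$, reduces to maximizing welfare with $O(m\log m)$ agents and $h+O(D\log m)$ targets. **All our lower bounds rest on this construction.** (Section 4)
3. Fix $0<\beta\le1$. Under the directed cycle hypothesis, computing the exact optimum for $k\le n^\beta$ requires $n^{1+\beta-o(1)}$ time. Without any hypothesis, dynamic programs built from sums and maxima require $n^{1+\beta-o(1)}$ operations. (Section 5)
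4. For two groups, with no restriction on $k$ or on the magnitude of the skill levels, the worst-case number of extreme points of the Pareto frontier is $n^{\Theta(\log n)}$. (Section 6)

**Related work.** The model is due to Ahmadi et al. [1]; see also Naggita's later account [16]. We know of no earlier improvement on their cubic algorithm and no earlier superlinear lower bound for the problem it solves. Their theorem on simultaneous approximate optimality is not our subject.

The portfolio model of Diana et al. [8] is a monotone relative. Its single-group objective is a $k$-link path problem with the Monge property, so Schieber's algorithm [18] solves it in $n^{1+o(1)}$ time. Our third result conditionally separates the two models.

The closest lower bounds are those of Kociumaka and Polak [14] for hop-bounded shortest paths in general graphs. We borrow their idea of storing an index in the number of hops. Their bounds assume the APSP hypothesis or the stronger min-plus convolution hypothesis. Alman and Vassilevska Williams [2] have since refuted the APSP hypothesis, and we use neither assumption.

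Lower bounds for programs with sums and maxima go back to Jerrum and Snir [12]. Ours uses the rectangle-covering method of Yannakakis [19] and Fiorini et al. [9], with a lemma of Kaibel and Weltge [13]. Our frontier theorem transfers known bounds for parametric shortest paths [7, 11, 15] to the improvement model. Gajjar and Radhakrishnan [10] transferred the lower bound to planar graphs, and they too use quadratic penalties to exclude unintended paths.

**Organization of the Paper.** Section 2 fixes notation, and Section 3 gives the algorithm. Section 4 presents the construction, which Sections 5 and 6 apply. Section 7 lists open problems. Two proofs appear in the appendices.

## 2 Model and Preliminaries

Given a finite target set $\mathcal T$, agent $i$ improves by $\min(\mathcal T\cap(p_i,p_i+\Delta_i])-p_i$, or by $0$ if the intersection is empty. We write $\mathrm{SW}(\mathcal T)$ for the total improvement and $\mathrm{OPT}^k$ for its maximum over $|\mathcal T|\le k$. With two groups, $\mathrm{SW}_1$ and $\mathrm{SW}_2$ are the groups' totals. Capacities are *common* if all $\Delta_i$ equal one number $\Delta$.

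Agents are unweighted, and agents at the same level count separately toward $n$. Running times refer to a word RAM and $O(\log n)$-bit integer inputs. We describe constructions over the reals and convert them to integers afterwards.

A *layered graph* of depth $D$ has vertex layers $V_0,\dots,V_D$, and each edge leads from one layer to the next.

### 2.1 Basic Properties of Target Sets

Let $\mathcal T_p=\bigcup_i\{p_i,p_i+\Delta_i\}$. Call $\mathcal T$ *reduced* if $\mathcal T\subseteq\mathcal T_p$ and each of its targets is chosen by some agent.

**Observation 1** (following [1]). Every target set can be replaced by a reduced set, no larger, under which each agent improves at least as much. To obtain it, round each target up to $\mathcal T_p$ where possible, and delete the targets that nobody chooses.

The *order type* of an instance is the ordering, including ties, of the $2n$ numbers $p_i$ and $p_i+\Delta_i$.

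**Observation 2.** Suppose each skill level moves by at most $\delta$ and the order type is preserved. If a reduced set moves along with $\mathcal T_p$, then every agent keeps its target, so the welfare changes by at most $2n\delta$.

## 3 Maximizing Total Improvement Faster

Let $z_1<z_2<\cdots$ enumerate $\mathcal T_p$. We evaluate the recurrence of [1] from left to right. Set $A_0(b)=0$ and $A_j(1)=0$, and for $j\ge1$ and $b\ge2$ let

$$A_j(b)=\max_{a<b}\Big(A_{j-1}(a)+\sum_{i:\ z_a\le p_i<z_b\le p_i+\Delta_i}(z_b-p_i)\Big).\tag{1}$$

For $j\ge1$, this is the best welfare of at most $j$ targets whose largest is $z_b$. Thus $\mathrm{OPT}^k=\max_bA_k(b)$.

Between consecutive points of $\mathcal T_p$, each candidate $a$ is a linear function of the last target's position, and the slopes are nonincreasing in $a$. This lets a kinetic tournament [5] maintain the maximum cheaply.

**Theorem 1.** With individualized capacities, an optimal set of at most $k$ targets can be found in $O(nk\log^2n)$ time. With unlimited targets, $O(n\log^2n)$ time suffices.

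*Proof.* See Appendix A. ∎

## 4 Simulating Path Problems with a Common Capacity

Let $G$ be a layered graph with $m\ge2$ edges and depth $D$. Its first layer is a single source, its last layer is a single sink, and every edge lies on a source–sink path. Some edges are *marked*. For weights $w\in[-1,1]^m$, let $\mathrm{val}_h(w)$ be the largest weight of a source–sink path with at most $h$ marked edges.

**Theorem 2.** For every such $G$ there are integers $n=O(m\log m)$ and $k_0=O(D\log m)$, an affine function $C$, and a family of $n$-agent instances with $\Delta=2$, indexed by $w\in[-1,1]^m$, with the following properties. The skill levels are affine in $w$, and the order type does not depend on $w$. Whenever some source–sink path has at most $h$ marked edges,

$$\mathrm{OPT}^{k_0+h}=C(w)+n^{-4}\,\mathrm{val}_h(w).$$

If the weights are multiples of $1/Q$ for an integer $Q=n^{O(1)}$, then in $\tilde O(n)$ time one can build an $O(\log n)$-bit integer version whose optimum determines $\mathrm{val}_h(w)$.

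The proof has three steps.

1. **Tracks.** Replace $G$ by a network in which each stage offers two moves: stay, or shift by a fixed amount.
2. **Ties.** Build an instance whose optimal reduced sets are exactly the routes through this network. Each shift uses one extra target.
3. **Weights.** Break the ties by moving agents slightly.

### 4.1 Step 1: From graphs to tracks

**Definition 1.** A *track network* has stages $t=0,\dots,L-1$. Stage $t$ has:

- a width $W_t\ge2$, which is a power of two, with $W_{t+1}/W_t\in\{\frac12,1,2\}$;
- a set of tracks $S_t=\{0,1/W_t,\dots,1-1/W_t\}$;
- a shift $c_t\in(-1,1)$, which is a multiple of $1/W_t$.

A *move* from $s\in S_t$ is either a *stay*, ending at $s$, or a *jump*, ending at $s+c_t$ if that is in $S_t$. The two are distinct even when $c_t=0$. A *route* makes one move per stage, each starting where the previous one ended. It begins and ends on track $0$.

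**Lemma 1.** There are a track network with $L=O(D\log m)$ and $\sum_tW_t=O(m\log m)$, a set of *allowed* moves, and an integer $J$ such that:

- Routes using only allowed moves correspond bijectively to source–sink paths of $G$. Such a route has $J$ jumps plus one for each marked edge of its path.
- Each edge has its own move, which an allowed route makes exactly when its path uses that edge. This move is a stay if the edge is unmarked.
- These moves lie in $D$ *edge stages*. Each edge stage has shift $0$ and follows a stage of the same width.

*Proof.* Consider the edges from $V_{r-1}$ to $V_r$, and round their number up to a power of two $P=P_r$. We handle them with stages of width $2P$. Call the $P$ tracks below $1/2$ *slots*, and measure shifts in multiples of $1/(2P)$.

Give the vertices of $V_r$ distinct tracks that are slots for both $P_r$ and $P_{r+1}$. This is possible because $|V_r|\le\min(P_r,P_{r+1})$. The source and sink get track $0$.

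A *step of size $z$*, for $0<z<P$, offers each slot a prescribed subset of the displacements $\{-z,0,z\}$, all leading to slots. We implement it by four stages with shifts $P-z$, $P$, $P+z$ and $-P$. In the first three, all stays are allowed, and a jump is allowed only from a slot that is offered the corresponding displacement. In the fourth, only jumps are allowed. Each offered displacement is then realized in exactly one way, with exactly two jumps.

By the Beneš network [6], every permutation of $P$ slots is a product of $O(\log P)$ permutations, each of which swaps some pairs differing in one fixed binary digit. So a permutation takes $O(\log P)$ steps. We now proceed as follows.

1. Give each vertex of $V_{r-1}$ an interval with one slot per outgoing edge. Permute the vertex to the first slot of its interval.
2. For $z=1,2,4,\dots,P/2$, offer displacement $0$, and also $+z$ if it stays in the interval. Each slot of the interval is reached in exactly one way.
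3. Add a stage allowing only stays, followed by the edge stage. There the slot of a marked edge must jump, and the slot of an unmarked edge must stay.
4. Permute the edges so that those with the same head form an interval. Move to the first slot of the interval by clearing the binary digits of the distance, one per step. Then permute to the tracks of $V_r$.
5. Double or halve the width until it is $2P_{r+1}$, allowing only stays.

This takes $O(\log m)$ stages of width $O(P_r+P_{r+1})$. Summing over $r$ proves the lemma. ∎

### 4.2 Step 2: An instance in which exactly the routes are optimal

Each stage becomes a copy of Example 1 in which every level is spread into a narrow cluster, with one site per track. Consecutive targets at distance about $2$ are held on the same track by the capacity. Consecutive targets at distance about $1$ are held on the intended tracks by a quadratic loss.

Fix a small absolute constant $\eta$ with $1/\eta$ an integer. In this subsection and Appendix B, the constants in $O(\cdot)$ do not depend on $\eta$. Put $W_L=W_{L-1}$ and

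$$H_t=W_t/\eta^3,\qquad d_t=\eta/W_t,\qquad \ell_t=1-\eta d_t.$$

Note that $H_td_t=\eta^{-2}$. Starting from $X_0=N_0=\Psi_0=0$, let

$$X_{t+1}=X_t+6\ell_t,\qquad N_{t+1}=N_t+8H_t,\qquad \Psi_{t+1}=\Psi_t+6\ell_tN_t+16H_t\ell_t.$$

Within stage $t$, write $H,d,\ell$ for $H_t,d_t,\ell_t$. Set $c=\eta c_t$, $\kappa=W_{t+1}/W_t$ and $\rho=\kappa\ell_t/\ell_{t+1}$. Define

$$\begin{aligned}
q_0(a)&=-a+\tfrac32a^2, & q_3(a)&=2+3a+\tfrac32a^2-ca,\\
q_1(a)&=-\tfrac12a^2, & q_4(a)&=6+4a-\tfrac12(a-c)^2,\\
q_2(a)&=a+\tfrac32a^2, & q_6(a)&=16+(8-\kappa)a+\tfrac32\rho a^2.
\end{aligned}$$

Let $f_j=(q_{j+2}-q_j)/2$ for $j\in\{0,1,2,4\}$, so that $f_0(a)=a$. Let $f_3(a)=4+a$ and $f_6(a)=8+\rho a$. For $|a|\le2\eta$, these functions have the following values up to $O(\eta)$.

| $j$ | 0 | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|---|
| $q_j$ | 0 | 0 | 0 | 2 | 6 | 16 |
| $q_j'$ | $-1$ | 0 | 1 | 3 | 4 | $8-\kappa$ |
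| $f_j$ | 0 | 1 | 3 | 4 | 5 | 8 |
| $f_j'$ | 1 | $3/2$ | $3/2$ | 1 | $2-\kappa/2$ | $\kappa$ |

**Sites.** For $j\in\{0,\dots,4\}$, *cluster* $j$ of stage $t$ has a site $v=(t,j,s)$ for each $s\in S_t$. Its *offset* is $a=(-1)^j\eta s$. Its nominal position $y_v$, count $F_v$ and potential $\psi_v$ are

$$y_v=X_t+\ell(j+a),\qquad F_v=N_t+\lfloor Hf_j(a)\rfloor,\qquad \psi_v=\Psi_t+N_t(y_v-X_t)+H\ell q_j(a).\tag2$$

The count $F_v$ will be the number of agents to the left of $v$. The first site is $o=(0,0,0)$. We add a last site $\omega=(L,0,0)$ with values $X_L,N_L,\Psi_L$.

We also regard $(t+1,0,s)$ as a site of *cluster 6* of stage $t$, with offset $\eta s\ell_{t+1}/\ell_t=\eta s+O(\eta^2d)$. Substitution shows that (2) with $j=6$ gives it the same three values.

**Links.** Whenever both endpoints exist, we draw the following links:

$$\begin{aligned}
&(t,0,s)\to(t,2,s)\to(t,4,s) &&\text{(stay)},\\
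&(t,0,s)\to(t,1,s)\to(t,3,s)\to(t,4,s+c_t) &&\text{(jump)},\\
&(t,4,s)\to(t+1,0,s).
\end{aligned}$$

Routes correspond exactly to paths of links from $o$ to $\omega$.

Define $\sigma(u,v)=\psi_u+F_u(y_v-y_u)-\psi_v$. Suppose $u$ and $v$ lie in clusters $i$ and $j$ of one stage, with offsets $a$ and $b$. Then (2) gives

$$\sigma(u,v)=H\ell\,B_{ij}+O(1),\qquad\text{where } B_{ij}=q_i(a)+f_i(a)(j+b-i-a)-q_j(b).\tag3$$

The error comes only from the floor in $F_u$. It vanishes for $i\in\{0,3\}$, because $Hf_i(a)$ is then an integer. Expanding gives

$$\begin{aligned}
&B_{01}=\tfrac12(a+b)^2,\qquad B_{34}=\tfrac12(a+b-c)^2,\\
&B_{i,i+2}=q_{i+2}(a)-q_{i+2}(b)-f_i(a)(a-b)\qquad(i=0,1,2,4).
\end{aligned}\tag4$$

Hence $\sigma=0$ on links leaving clusters $0$ and $3$. On the other links $|a-b|=O(\eta^2d)=O(1/H)$, so $\sigma=O(1)$.

**Removing the rounding errors.** If $u$ is in cluster $2$ and its outgoing link is $u\to v$, put $e_u=\sigma(u,v)$. Put $e_u=0$ for all other sites. If $v$ is in cluster $0$, $2$ or $3$ and has an incoming link $u\to v$, that link is unique, and we put

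$$\epsilon_v=\frac{\sigma(u,v)+e_v}{F_v-F_u}.$$

Put $\epsilon_v=0$ for all other sites. Thus $e_v=O(1)$ and $\epsilon_v=O(1/H)=O(\eta^2d)$. Define

$$x_v=y_v+\epsilon_v,\qquad \phi_v=y_vF_v-\psi_v+e_v,$$

and define the *slack*

$$\operatorname{sl}(u,v)=\phi_v-\phi_u-x_v(F_v-F_u)=\sigma(u,v)+e_v-e_u-\epsilon_v(F_v-F_u).\tag5$$

Every link now has slack exactly $0$.

**Agents.** Let $v^+$ denote the next site to the right of $v$. Place $F_{v^+}-F_v$ agents at $x_v$ for each $v\ne\omega$, and $3N_L$ agents at $x_\omega$. Give them all capacity $2$. The number of agents is $n=4N_L=32\eta^{-3}\sum_tW_t$.

The next lemma shows that this instance is well defined and that any departure from the links loses welfare.

**Lemma 2.** For sufficiently small $\eta$, the following hold.

(a) Both $x_v$ and $F_v$ strictly increase along the sites. The points $x_v$ and $x_v+2$, over all $v$, are pairwise at least $1/n$ apart. Every link $u\to v$ has $x_v-x_u<2$.

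(b) Let $\tau\in\mathcal T_p$ with $\tau\le x_\omega$, and let $v$ be the first site with $x_v\ge\tau$. Let $u$ be a site with $\tau-2\le x_u<\tau$. Unless $\tau=x_v$ and $u\to v$ is a link,

$$\operatorname{loss}(u,\tau):=\operatorname{sl}(u,v)+(x_v-\tau)(F_v-F_u)\ge1/n.$$

(c) For $v\neq\omega$, we have $\operatorname{sl}(v,v^+)+(x_{v^+}-x_v)(F_{v^+}-F_v)\ge1$.

*Proof.* See Appendix B. ∎

For a route $R$, let $\mathcal T_R$ consist of $x_\omega+2$ and the points $x_v$ for all sites $v\ne o$ on its path. Its size is $3L+1$ plus the number of jumps in $R$.

**Lemma 3.** All sets $\mathcal T_R$ have the same welfare $\Lambda$. Every other reduced set has welfare at most $\Lambda-1/n$.

*Proof.* Let $Z_v$ be the sum of the skill levels below $x_v$, and put $\Phi_v=\phi_v-Z_v$. Then $\Phi_o=0$. The expression in Lemma 2(c) equals $\Phi_{v^+}-\Phi_v$, so $\Phi$ grows by at least $1$ from each site to the next. Put $\Lambda=\Phi_\omega+6N_L$.

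Let $\mathcal T$ be reduced. Apart from $x_\omega+2$, all points of $\mathcal T_p$ above $x_\omega$ are within $O(\eta)$ of $x_\omega$. If $\mathcal T$ contains one of them, or omits $x_\omega+2$, then each agent at $x_\omega$ improves by at most $1$. The welfare is then at most $2N_L+3N_L\le\Lambda-1$.

Otherwise the target $x_\omega+2$ contributes exactly $6N_L$. Let $\tau_1<\dots<\tau_r\le x_\omega$ be the remaining targets. Let $v_i$ be the first site at or above $\tau_i$, and put $v_0=o$. Target $\tau_i$ serves the agents from some site $u_i\ge v_{i-1}$ up to, but excluding, $v_i$. Its contribution is

$$\tau_i(F_{v_i}-F_{u_i})-(Z_{v_i}-Z_{u_i})=\Phi_{v_i}-\Phi_{u_i}-\operatorname{loss}(u_i,\tau_i).$$

Summing over $i$ gives

$$\Lambda-\mathrm{SW}(\mathcal T)=\sum_i\operatorname{loss}(u_i,\tau_i)+\sum_i(\Phi_{u_i}-\Phi_{v_{i-1}})+(\Phi_\omega-\Phi_{v_r}).$$

By Lemma 2, each term is either $0$ or at least $1/n$. If all terms vanish, the targets follow a path of links from $o$ to $\omega$, so $\mathcal T=\mathcal T_R$ for some route $R$. Conversely, links have length less than $2$ and slack $0$, so all terms vanish for $\mathcal T_R$. ∎

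### 4.3 Step 3: Adding the weights

Displace each site $v$, together with its agents, by $\delta_v$, where $|\delta_v|\le n^{-3}$. By Lemma 2(a), the order type is preserved. By Observation 2 and Lemma 3, every $\mathcal T_R$ still beats every reduced set that is not a route by at least $1/n-4/n^2$.

Under $\mathcal T_R$, every agent improves, and the head of a link $u\to v$ serves $F_v-F_u$ agents. Therefore

$$\mathrm{SW}(\mathcal T_R)=\Lambda-\sum_{v\ne\omega}\delta_v(F_{v^+}-F_v)+\sum_{u\to v\text{ on }R}\delta_v(F_v-F_u).\tag6$$

Only the last sum depends on $R$.

Give the move of each edge $e$ the reward $w(e)$. Give the other allowed moves reward $0$, and give moves that are not allowed reward $-3D$. Put $\xi=n^{-4}$.

A route visits $(t,2,s)$ exactly when it stays on track $s$ in stage $t$. It visits $(t,1,s)$ exactly when it jumps from that track. Each such site $v$ has one incoming link $u\to v$. If the corresponding move has reward $r$, set

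$$\delta_v=\frac{\xi r}{F_v-F_u}.$$

Leave all other sites in place. Since $3D\le n$, we have $|\delta_v|\le n^{-3}$. The last sum in (6) is now $\xi$ times the total reward of $R$.

### 4.4 Putting everything together

*Proof of Theorem 2.* Apply Steps 2 and 3 to the network of Lemma 1. An allowed route has reward at least $-D$, while any other route has reward at most $-2D$. Consequently,

$$\text{each allowed route beats each reduced set that is not an allowed route by at least }\xi.\tag7$$

Put $k_0=3L+1+J$. The allowed routes with at most $k_0+h$ targets correspond to the paths with at most $h$ marked edges. Observation 1, (6) and (7) give the formula, with $C(w)$ equal to the first two terms of (6). The displacements are affine in $w$, and hence so are the skill levels and $C$.

For the integer version, each site is given by an explicit rational expression with $O(\log n)$ bits. Round the sites to multiples of $2^{-b}$, choosing $b=O(\log n)$ so that $2n2^{-b}<\xi/(3Q)$. This preserves the order type and changes the optimum by less than $\xi/(3Q)$. Since $\mathrm{val}_h(w)$ is a multiple of $1/Q$, it can be recovered from the optimum and an $O(\log n)$-bit approximation of $C(w)$. Finally, multiply all skill levels and the capacity by $2^b$. ∎

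## 5 Lower Bounds for Maximizing Total Improvement

The limit on the number of targets can force a path to remember where it started. We use a binary version of the counting idea in [14].

**Lemma 4.** Let $G'$ be a layered graph with $m$ edges, depth $D$ and weights $w\in[-1,1]^m$. Let $h\ge2$ be a power of two. For $0\le i<h$, let $(s_i,t_i)$ be a pair of vertices in the first and last layers. Assume that some pair is joined by a path, and let $M(w)$ be the largest weight of a path joining a pair. Then there is a family of common-capacity instances with

$$n=O\big((m+h)\log^2(m+h)\big),\qquad k=O\big((D+h)\log(m+h)\big),$$

in which $\mathrm{OPT}^k$ is an affine function of $w$ plus a fixed positive multiple of $M(w)$. The statements of Theorem 2 about skill levels, order type and integer versions also hold.

*Proof.* Start from a new source. For $z=h/2,h/4,\dots,1$, attach to each current leaf two paths of $z$ edges, one entirely marked and one unmarked. The resulting tree has $h\log_2h$ edges and depth $h-1$. For each $0\le i<h$, exactly one leaf is reached through $i$ marked edges. Join that leaf to $s_i$.

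Build a reversed copy of the tree ending at a new sink, and join $t_i$ to its leaf with $h-1-i$ marked edges. Delete all edges that lie on no source–sink path.

Give the marked edges weight $1$, the edges of $G'$ weight $w/(3D)$, and all other edges weight $0$. A path through $s_i$ and $t_{i'}$ has $h-1+i-i'$ marked edges, and its weight is within $1/3$ of that number. So the heaviest path with at most $h-1$ marked edges has $i=i'$ and weight $h-1+M(w)/(3D)$. Apply Theorem 2. ∎

Below we also replicate agents. Replacing each agent by the same number of copies increases $n$ and only rescales the welfare.

### 5.1 General Algorithms

We use the following assumption, usually called the $k$-Cycle Hypothesis [4, 17].

**Directed cycle hypothesis.** For every $\varepsilon>0$ there is an integer $r$ such that no randomized $O(m^{2-\varepsilon})$-time algorithm decides whether a directed graph with $m$ edges has a cycle of length $r$.

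**Theorem 3.** Assume the directed cycle hypothesis, and fix $0<\beta\le1$ and $\varepsilon>0$. No algorithm computes $\mathrm{OPT}^k$ in time $O(n^{1+\beta-\varepsilon})$ on all common-capacity instances with $k\le n^\beta$ and $O(\log n)$-bit integer data.

*Proof.* Suppose such an algorithm exists. Fix $r$ and a directed graph with $m$ edges and no isolated vertices. Following [3], color the vertices at random from $\mathbb Z_r$, and keep only the edges that increase the color by one. A given $r$-cycle survives with probability at least $r^{-r}$.

Split each vertex of color $0$ into a first-layer copy and a last-layer copy. This gives a layered graph of depth $r$ with $O(m)$ pairs. Some pair is joined by a path exactly when an $r$-cycle survives.

Choose a power of two $h=\Theta(m^\beta)$, and divide the pairs into batches of $h-1$, repeating pairs if necessary. Give all edges weight $0$. Add to each batch one new pair, joined by a private path of total weight $-1$. Then $M(w)=0$ exactly when an original pair of the batch is joined.

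Lemma 4 turns each batch into an integer instance with $n=\tilde O(m)$ and $k=\tilde O(m^\beta)$. Replicating the agents ensures $k\le n^\beta$ while keeping $n=\tilde O(m)$. There are $O(m^{1-\beta})$ batches. Including repetitions to reduce the error probability, the total time is

$$\tilde O\big(m^{1-\beta}(m+m^{1+\beta-\varepsilon})\big)=\tilde O\big(m^{2-\min(\beta,\varepsilon)}\big).$$

The exponent does not depend on $r$, which contradicts the hypothesis. ∎

### 5.2 Dynamic Programs

**Definition 2.** A *max-plus program* is a sequence of lines. Each line is an arbitrary affine function of the skill levels, the sum of two earlier lines, or the maximum of two earlier lines. The program may depend on $n$, $k$, $\Delta$ and an order type. Its last line must equal $\mathrm{OPT}^k$ for all real skill levels of that order type.

The dynamic program of [1] is such a program, with $O(n^2k)$ maxima. The algorithm of Theorem 1 is not, since it branches on computed values.

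**Theorem 4.** Fix $0<\beta\le1$. For infinitely many $n$, there are $k\le n^\beta$ and a common-capacity order type for which every max-plus program contains at least $n^{1+\beta}/2^{O(\sqrt{\log n})}$ maxima.

We use the following result.

**Lemma 5** (Kaibel and Weltge [13]). Let $\mathcal A$ and $\mathcal B$ be families of subsets of a finite set $U$, with $|a\cap b|\ne1$ for all $a\in\mathcal A$ and $b\in\mathcal B$. Then $\mathcal A\times\mathcal B$ contains at most $2^{|U|}$ disjoint pairs.

*Proof of Theorem 4.* Let $q$ be large, and put $N=2^q$, $p=\lfloor\beta q\rfloor$ and $r=p+q$.

**The graph.** Build a graph with layers $p,\dots,r+p$ whose paths spell the words $z_1\cdots z_{r+p}$ over $[N]$. A vertex in layer $j$ records the last $\min(j,q)$ letters of $z_1\cdots z_j$, except that the final layer records only the last $p$. Each edge appends one letter, so an edge into layer $j$ determines the last $\min(j,q+1)$ letters.

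Pair each first-layer vertex with the last-layer vertex that records the same word. The paths joining a pair are those with $z_{r+i}=z_i$ for all $i\le p$. They correspond to the words $z\in[N]^r$. Write $w(z)$ for the weight of the path of $z$.

For all $i<j\le r$, there is a layer whose incoming edge determines both $z_i$ and $z_j$. If $j-i\le q$, take layer $\max(j,p+1)$. Otherwise $i<p$ and $j>i+q\ge r+i-q$, so layer $r+i$ works.

The graph has at most $rN^{q+1}$ edges and $h=N^p$ pairs. After replication, Lemma 4 gives instances with $n=2^{q^2+O(q)}$ and $k\le n^\beta$. Suppose a program for their order type has $K$ maxima. Substitute the skill levels as affine functions of $w$, subtract the affine term, and rescale. We obtain a program with $K$ maxima that computes $M(w)=\max_zw(z)$ on the cube of weights.

**Certificates of optimality.** A *choice* consists of a maximum line and one of its two operands. It *wins* at $w$ if that operand attains the maximum. Selecting one choice at every maximum line turns the program into an affine function.

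Each $z$ is the unique heaviest path on a nonempty open set of weights, and there are finitely many selections. So some selection agrees with $w(z)$ on a set of positive measure, and therefore everywhere. Let $U_z$ be the set of its choices that are reached when the output is expanded through sums and selected operands.

By induction over the lines, the true value of a line is at least its value under the selection. Equality holds exactly when all choices reached from that line win. Hence

$$z\text{ is optimal at }w\iff\text{every choice in }U_z\text{ wins at }w.\tag8$$

**Counting.** Identify $z$ with the subset $\{(i,z_i):i\le r\}$ of $U=[r]\times[N]$. For $b\subseteq U$, the function $-(|z\cap b|-1)^2$ is a sum of terms that each depend on at most two letters of $z$. So there are weights $w^b$ in the cube for which $w^b(z)$ is a positive multiple of this function.

If $|z\cap b|=1$, then $z$ is optimal at $w^b$. If $b$ is nonempty and disjoint from $z$, then $z$ is not optimal, because changing one letter makes the intersection a singleton.

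For each of the $2K$ choices $\pi$, let

$$\mathcal A_\pi=\{z:\pi\in U_z\},\qquad \mathcal B_\pi=\{b:\pi\text{ does not win at }w^b\}.$$

By (8), these families satisfy the assumption of Lemma 5. Also by (8), the products $\mathcal A_\pi\times\mathcal B_\pi$ cover every disjoint pair $(z,b)$ with $b\neq\emptyset$. Thus

$$2K\cdot2^{rN}\ge N^r(2^{rN-r}-1).$$

It follows that $K\ge\frac14(N/2)^r=2^{(1+\beta)q^2-O(q)}=n^{1+\beta}/2^{O(\sqrt{\log n})}$. ∎

## 6 Extreme Points of the Pareto Frontier

Call an achievable pair $(\mathrm{SW}_1,\mathrm{SW}_2)$ *extreme* if, for some $\alpha\in(0,1)$, it is the only achievable pair maximizing $\alpha\mathrm{SW}_1+(1-\alpha)\mathrm{SW}_2$. A designer who may randomize over target sets needs only these points of the frontier. One might therefore hope to replace the pseudo-polynomial algorithm of [1] by a polynomial algorithm that lists them. The next theorem rules this out.

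**Theorem 5.** Every two-group instance with $n$ agents has $n^{O(\log n)}$ extreme points. For infinitely many $n$, there is a two-group instance with $n^{\Omega(\log n)}$ extreme points. It has a common capacity, unlimited targets, and integer data with polynomially many bits.

We use two known facts, both stated in [10]. Consider an acyclic graph on $\nu$ vertices with edge weights $w_0+\lambda w_1$. The optimal source–sink path weight, as a function of $\lambda$, has $\nu^{O(\log\nu)}$ linear pieces [11]. Some such graphs, with coefficients of $O(\log^3\nu)$ bits, have $\nu^{\Omega(\log\nu)}$ pieces [7, 15, 10].

*Proof.* For the upper bound, we may assume $k\le n$. Weight each agent in (1) by $\alpha$ or $1-\alpha$, according to its group. The recurrence becomes a path problem on $O(n^2)$ vertices with weights affine in $\alpha$. Each extreme point gives a different linear piece, so the first fact applies.

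For the lower bound, take a graph from the second fact, with signs chosen for maximization. Delete the edges on no source–sink path, subdivide edges to make the graph layered, and scale $w_0$ and $w_1$ into $[-1,1]$. Mark no edges, and apply the construction of Section 4. Let $n=\nu^{O(1)}$ be its number of agents. Put $\zeta=n^{-6}$, and let $0<\mu\le\xi/2$ be chosen later.

Suppose the move of edge $e$ is the stay on track $s$ of stage $t$. Let $u=(t,2,s)$ and $v=(t,4,s)$. In Step 3, use the weight

$$w(e)=\frac{\mu w_0(e)-\zeta w_1(e)(F_v-F_u)}{\xi}\in[-1,1].$$

In addition, displace $v$ by $\zeta w_1(e)$. By (6), the allowed route of a path $P$ has welfare $C_0+\mu w_0(P)$, where $C_0$ does not depend on $P$. The additional displacements change each welfare by at most $2n\zeta$, so (7) still holds with margin $\xi/2$.

Give each group one copy of all $n$ agents. For every edge stage $t$, transfer one agent at $(t,3,0)$ from group 2 to group 1, and one agent at $(t-1,3,0)$ from group 1 to group 2.

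These two sites are the rightmost in their clusters. On an allowed route that uses track $s$ in stage $t$, the transferred agents therefore move to $(t,4,s)$ and $(t-1,4,s)$. Since $W_{t-1}=W_t$ and $\epsilon_v=0$ in cluster 4, those targets are exactly $6\ell_t+\zeta w_1(e)$ apart. Summing over the edge stages gives

$$\tfrac12(\mathrm{SW}_1+\mathrm{SW}_2)=C_0+\mu w_0(P),\qquad \tfrac12(\mathrm{SW}_1-\mathrm{SW}_2)=C_1+\zeta w_1(P),$$

where $C_1$ does not depend on $P$.

Take $\alpha=(1+\theta)/2$ with $|\theta|\le\xi/(10n)$. Every target set has $\frac12|\mathrm{SW}_1-\mathrm{SW}_2|\le2n$, so its weighted objective is within $\xi/5$ of $\frac12(\mathrm{SW}_1+\mathrm{SW}_2)$. By Observation 1 and the margin $\xi/2$, an allowed route is optimal. The optimal value is

$$C_0+\theta C_1+\mu\max_P\Big(w_0(P)+\frac{\theta\zeta}{\mu}\,w_1(P)\Big).$$

Choose $\mu$ so small that the range of $\theta\zeta/\mu$ contains all breakpoints of the graph in its interior. The optimal value then has $\nu^{\Omega(\log\nu)}$ linear pieces, each of which gives a distinct extreme point. The instance has $2n=\nu^{O(1)}$ agents. All its numbers, including $\mu$, can be taken rational of polynomial length. Clearing denominators finishes the proof. ∎

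## 7 Open Problems

**Approximation.** Our hard instances store their information in polynomially small differences of welfare. What is the best running time for a $(1-\varepsilon)$-approximation, as a function of $n$ and $\varepsilon$?

**Max-plus programs.** For $k\le n^\beta$, their worst-case size lies between $n^{1+\beta-o(1)}$ and $O(n^{2+\beta})$. We do not know whether the speedup of Theorem 1 requires branching.

**Evenly spread agents.** Our construction puts many agents on the last site of each cluster. Is the problem easier when agents are spread nearly evenly over the skill range?

## A Missing Proofs of Section 3

*Proof of Theorem 1.* Fix $j$, and sweep a point $x$ through $z_1,z_2,\dots$. Call agent $i$ *active* when $p_i<x\le p_i+\Delta_i$. For each index $a$ with $z_a<x$, maintain the linear function

$$g_a(x)=A_{j-1}(a)+\sum_{i\text{ active},\ p_i\ge z_a}(x-p_i).$$

For the other indices, put $g_a=-1$. Then $A_j(b)=\max_ag_a(z_b)$ for $b\ge2$. The sweep makes $O(n)$ updates. Each adds a linear function to a prefix of the indices or changes one constant term. The slopes are always nonincreasing in $a$.

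We use a kinetic tournament with lazy updates, a standard variant of [5]. The indices are the leaves of a balanced binary tree. Each node stores:

- a linear *tag* that applies to all leaves below it;
- a currently largest function in its subtree, excluding the tags of proper ancestors;
- which child supplies that function, with ties going to the left;
- if the right child supplies it, the *event* time at which the left child's stored function catches up;
- the earliest event time in its subtree.

An update changes $O(\log n)$ tags and recomputes one root-to-leaf path. To advance $x$, we process the events in order, each time recomputing the path from the event's node to the root. Updates and events each cost $O(\log n)$.

At any node, every slope in the left subtree is at least every slope in the right subtree. Between updates, the left maximum minus the right maximum is therefore nondecreasing in $x$. So each event decreases the number of nodes won by their right child. This number is initially $O(n)$. An update increases it by $O(\log n)$, because a node off the recomputed path has all its leaves changed by the same function. Hence there are $O(n\log n)$ events, and one sweep takes $O(n\log^2n)$ time.

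Running $k$ sweeps and recording the maximizing indices gives the first claim. With unlimited targets, drop the index $j$ from (1). The value $A(a)$ is known by the time $x$ passes $z_a$, so one sweep suffices. ∎

## B Missing Proofs of Section 4

*Proof of Lemma 2.* Symbols such as $f_j$ and $q_j'$ without an argument denote the table entries in Section 4.2. We use throughout that $Hd=\eta^{-2}$ exceeds any fixed constant when $\eta$ is small.

**Part (a).** Neighboring sites in a cluster $j\le4$ have offsets $d$ apart. Their positions differ by $\ell d+O(\eta^2d)$. Since $f'_j\ge1$, their counts differ by at least $Hd/2-1>0$. Between consecutive clusters, positions increase by at least $1-O(\eta)$ and counts by at least $H(1-O(\eta))$.

Let $u$ and $v$ lie in clusters $i$ and $i+2$, with offsets $a$ and $b$. Then $a-b=\nu d/2+O(\eta^2d)$ for an integer $\nu$, which is zero exactly when $u\to v$ is a link. Moreover,

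$$x_u+2-x_v=(a-b)+2\eta d+O(\eta^2d).\tag9$$

This is at least $\eta d$ if $\nu\ge0$, and at most $-d/3$ if $\nu<0$. The point $x_u+2$ is at distance at least $1/2$ from all sites outside cluster $i+2$. Since $\eta d\ge1/n$ and the remaining links have length $1+O(\eta)$, part (a) follows.

**Slack estimates.** Let $u$ and $v$ lie in clusters $i\le4$ and $j$ of one stage, with offsets $a$ and $b$, and let $u$ be to the left of $v$. By (3) and (5),

$$\operatorname{sl}(u,v)=H\ell B_{ij}+O(1).\tag{10}$$

For $j\le i+2$ there are four cases.

- **(S1)** $j=i$. The mean value theorem gives $B_{ii}=(f_i-q_i'+O(\eta))(b-a)$. Here $f_i-q_i'\ge1$ and $b-a\ge d$, so the slack is at least $1$.
- **(S2)** $(i,j)$ is $(0,1)$ or $(3,4)$. Here (10) has no error term, since (3) has none and $e_u=e_v=\epsilon_v=0$. By (4), the slack is $0$ on links and at least $H\ell d^2/2\ge1/n$ otherwise.
- **(S3)** $(i,j)$ is $(1,2)$ or $(2,3)$. The table gives $B_{ij}=1+O(\eta)$, so the slack is at least $1$.
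- **(S4)** $j=i+2$. By (4), $B_{ij}=(q_j'-f_i+O(\eta))(a-b)$, and $q_j'-f_i\ge1$.

In all four cases, the slack is at least $-O(\eta H)$.

**Part (c).** If $v$ and $v^+$ lie in one cluster, apply (S1). Otherwise the product term is at least $H(1-O(\eta))$ and the slack is at least $-O(\eta H)$.

**Part (b).** Let $u$ lie in cluster $i\le4$ of stage $t$. Since $\tau\in\mathcal T_p$ and $x_u<\tau\le x_u+2$, we have $\tau=X_t+j+O(\eta)$ for some $j\in\{i,i+1,i+2\}$. We distinguish four cases.

*Case 1: $\tau=x_v$.* The loss equals the slack, so (S1)–(S3) settle $j\le i+1$. Suppose $j=i+2$ and $u\to v$ is not a link. Since $x_v\le x_u+2$, equation (9) forces $\nu\ge1$. Thus $a-b\ge d/3$, and (S4) gives slack at least $1$.

*Case 2: $\tau<x_v$, and $v$ lies in cluster $j$.* If $j=i$, then (S1) suffices. Otherwise $\tau=x_{u'}+2$ for a site $u'$ in cluster $j-2$ of the same stage. (The value $j=1$ cannot occur, because the previous stage has no cluster 5.) By (9), the distance $\gamma=x_v-\tau$ is at least $d/3$.

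If $j=i+1$, the slack is nonnegative and $\gamma(F_v-F_u)\ge Hd/6\ge1$.

If $j=i+2$, then $x_u+2\ge\tau$ and (9) give $a-b\ge-\gamma(1+O(\eta))$. Also $F_v-F_u=H(f_j-f_i+O(\eta))$. By (S4),

$$\operatorname{loss}(u,\tau)\ge H\gamma\big((f_j-f_i)-(q_j'-f_i)-O(\eta)\big)-O(1).$$

Every column of the table has $f_j-q_j'\ge\frac12$. So the loss is at least $Hd/9-O(1)\ge1$.

*Case 3: $j\ne5$, and $\tau$ lies beyond the last site $u'$ of cluster $j$.* Then $v$ is the first site of the next cluster, and

$$\operatorname{loss}(u,\tau)=\operatorname{sl}(u,u')+\operatorname{sl}(u',v)-(\tau-x_{u'})(F_{u'}-F_u)+(x_v-\tau)(F_v-F_{u'}).$$

Each of the first three terms is at least $-O(\eta H)$. The last is at least $(1-O(\eta))H/2$, where the factor $1/2$ allows for $v$ lying in a narrower next stage. So the loss is at least $1$.

*Case 4: $j=5$.* Then $i\in\{3,4\}$ and $v$ lies in cluster $6$. By (10) and the table,

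$$\operatorname{loss}(u,\tau)=H\big(q_i+(6-i)f_i-16+(8-f_i)+O(\eta)\big).$$

This equals $H(2+O(\eta))$ for $i=3$ and $H(3+O(\eta))$ for $i=4$. Both are at least $1$. ∎
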